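# Unfolding Expressions & Pure Functions: Relative Completeness and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding expressions and heap-dependent pure functions are usually presented as conveniences that make specifications in implicit dynamic frames more modular. In this paper, we show that they determine which programs can be verified at all. We study a core of Viper and Gradual C0 with opaque references, isorecursive framing and ghost code, but without quantifiers, collections, magic wands, fractional permissions or `old` expressions.

We prove that symbolic execution with snapshots is sound and, relative to an oracle for arithmetic, complete for programs without recursive methods. This holds for heaps of any shape, needs no ghost fields or ghost objects, and unrolls each function call at most once. Both constructs are necessary: if either is removed, a short safe program has no modular proof, whatever ghost state is added. With both, a recursive list traversal still has no modular proof. We close this last gap with one contract clause, which returns a predicate instance unchanged. With this clause and ghost objects, the verifier is relatively complete for every program in the language.

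## 1 Introduction

Implicit dynamic frames (IDF) [17] describes ownership with permissions and recursive predicates, and describes heap contents with ordinary expressions. Two constructs connect these descriptions. An *unfolding expression* looks one level inside a predicate instance, and a *pure function* computes over the heap owned by its precondition. Both are available in Viper [14]. Torek et al. [22] recently added them to the formal account of Gradual C0 [24], a *gradual* verifier [3, 23] that checks partial specifications at run time.

Gradual verification invites developers to strengthen their specifications until no run-time check remains. Soundness does not say whether this can be done. A correct program might have no complete specification in the available language.

Figure 1 shows the difficulty. Neither program dereferences `null`. However, a proof of (a) must show that every `skip` pointer leads to an owned object. A proof of (b) must show that the caller's `x` is still in the list returned by the callee.

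```
(a) head = alloc(); t = head; u = head;
    while (input() > 0) {
      y = alloc(); t.next = y; t = y;
      if (input() > 0) { u.skip = y; u = u.next }
    }
    x = head;
    while (x != null) {                            // the walk
      if (input() > 0) x = x.next else x = x.skip
    }

(b) method visit(head, x) {
      if (x == null) {
        y = head; while (y != null) { y.val = 0; y = y.next }
      } else { y = x.next; visit(head, y); x.val = 1 }
    }
    while (input() > 0) { y = alloc(); y.next = head; head = y }
    visit(head, head)
```

*Figure 1. Two safe programs.*

Torek et al. identify two limitations that appear relevant. Their verifier cuts off recursive evaluation, and their language lacks the quantified permissions normally used for graphs. We show that, once predicate instances carry snapshots and ghost code is allowed, neither is an obstacle in principle. This paper makes the following contributions:

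- A soundness proof for symbolic execution with snapshots, in which predicates and pure functions may be mutually recursive (Theorem 1).
- Completeness relative to arithmetic for programs without recursive methods, using no ghost heap (Theorem 2).
- Completeness relative to arithmetic for all programs, using ghost objects and a `preserves` clause (Theorem 3). In both cases, correct imprecise specifications can be strengthened to statically verified ones (Corollary 4).
- Two impossibility results for the language without `preserves`. Program (a) cannot be verified if either construct is missing (Theorem 5), and program (b) cannot be verified even with both (Theorem 6). These hold for any ghost code, solver and unrolling depth.

As in Cook's theorem [7], our annotations encode executions in integers. They establish what the language can prove and are not meant to be written by hand.

## 2 Viper Semantics

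### 2.1 Programs & Annotations

Values are integers, booleans and references. All objects have reference fields f₁, …, f_F, where F ≥ 1, and some integer fields. References are *opaque*: they can only be dereferenced and compared for equality. Expressions and formulas follow [22]:

```
e ::= literal | x | e.f | ⊕(ē) | e == e | e ? e : e | g(ē) | unfolding p(ē) in e
φ ::= e | acc(e.f) | p(ē) | φ * φ | if e then φ else φ
```

Here ⊕ ranges over primitive recursive operations on integers and booleans, which a developer would write as heap-free functions. An expression built by ⊕ from integer and boolean variables and literals is *arithmetic*. The connectives `&&`, `||` and `==>` abbreviate conditionals. A predicate p has a formula as its body. A function g has a formula as its precondition and expressions as its body and postcondition.

A *program* consists of methods and an entry statement. These are built by sequencing, `if e` and `while e` from

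```
x = e     x = input()   x = y         x = null    q = (x == y)
x = y.f   y.f = x       x = alloc()   x = m(ȳ)    assert e
```

where e is arithmetic. Figure 1 abbreviates such statements using temporaries. The call `input()` returns an arbitrary integer. Parameters are immutable, and locals and new fields start at 0, `false` or `null`. A program is *safe* if no execution dereferences `null` or fails an assertion.

An *annotation* adds predicates, functions, method contracts, loop invariants, `fold` and `unfold` statements, and ghost code. Ghost code may introduce variables, parameters, results, fields, methods and allocations. It writes only ghost variables and ghost fields, and calls only ghost methods. Erasing it gives back the program. Preconditions mention only parameters, and postconditions only parameters and results.

### 2.2 Ownership & Predicates

A heap H assigns a value to each *location* (o, f) with o non-null. At run time, an unfolding expression evaluates its inner expression and a function call evaluates its body, as in [22].

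A *chunk* is either ⟨f, o, v⟩ or ⟨p, v̄, s⟩, where s is a list of chunks. The *snapshot* snap_H(φ, ρ) of a formula under an environment ρ is defined inductively:

- For an expression that evaluates to true, it is the empty list.
- For `acc(e.f)`, where e evaluates to a non-null o, it is [⟨f, o, H(o, f)⟩].
- For p(ē), where ē evaluates to v̄, it is [⟨p, v̄, snap_H(body(p), v̄)⟩].
- For φ₁ * φ₂, it concatenates the two snapshots, provided that no location occurs in both.
- For a conditional, it is the snapshot of the selected branch.

A formula *holds* if its snapshot is defined. Its *footprint* is the set of locations occurring in the snapshot at any depth.

Framing is isorecursive, as in Viper [19]: a field inside a predicate instance is readable only after the instance is unfolded. We define inductively when a list h of chunks *frames* an expression. Receivers, arguments and other evaluated operands must be framed, and in addition:

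- For `e.f`, h contains a field chunk for the location read.
- For `unfolding p(ē) in e₀`, h contains a chunk ⟨p, v̄, s⟩ for this instance, and replacing that chunk by the members of s gives a list that frames e₀.
- For g(ē), the snapshot s of the precondition is defined, is a sublist of h up to order, and frames the body of g.

A framed evaluation terminates and reads only locations in h. A formula is *self-framing* if its snapshot, whenever defined, frames each expression evaluated in the formula itself. An annotation is *well-framed* if its predicate bodies, method contracts and invariants are self-framing. This is stricter than the equirecursive condition in [22], and Theorem 5 relies on it.

### 2.3 Dynamic Semantics

As in [24], a run-time state has a heap and a stack of frames that own disjoint sets of locations. Accessing a location that the current frame does not own is a failure. Allocation picks any non-null reference with no owned location and grants its fields. The statements `fold` and `unfold` do nothing.

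A call passes the footprint of the precondition to a new frame, and a return passes back the footprint of the postcondition. A loop runs in its own frame, which receives the footprint of the invariant, keeps only the current footprint at each loop head, and passes it back on exit. Each of these formulas must hold within the available permissions, or the run fails.

A modular verifier knows a loop or method only through its specification. We model this by allowing one *replacement* at each loop head and each return. A replacement changes H to any H′ such that:

- H′ agrees with H on the locations owned by the other frames; and
- the invariant or postcondition holds in H′, for the same variable values, with a footprint disjoint from those locations.

The current frame then owns the new footprint.

**Definition.** An annotation is *valid* if it is well-framed, no run fails, and no run takes infinitely many consecutive ghost steps.

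Validity is our notion of a modular proof, and it does not refer to any verifier. A program with a valid annotation is safe, because each of its finite executions lifts to a run without replacements.

### 2.4 Static Semantics

A symbolic state has a store, a heap of symbolic chunks and a path condition. Terms include lists and chunks, built with injective constructors, and applications g(t̄, s) of uninterpreted function symbols.

The path condition *entails* a term if the term is true under every valuation and every interpretation of the function symbols that satisfy the path condition. The operators ⊕ keep their standard meaning. By congruence closure, such a query reduces to finitely many universal statements of arithmetic, which we give to an oracle. Some oracle is unavoidable, since safety is not recursively enumerable.

The verifier follows four conventions:

- Conditionals branch, and unsatisfiable branches are discarded.
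- A *check* fails unless its condition is entailed.
- A *lookup* selects a chunk whose receiver or arguments are provably the required ones. As in [12], one successful choice suffices.
- Receivers of field chunks are assumed non-null, and two chunks for the same field are assumed to have different receivers.

Its operations are as follows.

- **Produce** traverses a formula from left to right. It adds a chunk with a fresh value or snapshot for each permission or predicate instance, and assumes each expression. It returns the list of added chunks.
- **Consume** looks up and removes the required chunks and checks each expression, evaluating expressions in the heap it started with. It returns the list of removed chunks.
- **Fold** consumes the body of p(t̄), obtaining s, and adds ⟨p, t̄, s⟩.
- **Unfold** removes ⟨p, t̄, s⟩, produces the body, obtaining s′, and assumes s = s′.
- **An unfolding expression** unfolds, evaluates its inner expression and restores the heap.
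- **A function call** consumes the precondition, obtaining s, restores the heap and yields g(t̄, s). An *expanded* call also evaluates the body and postcondition in the heap s. It assumes that g(t̄, s) equals the former and satisfies the latter.

Expressions written in the code, specification or declaration being verified have depth 0. Entering the definition of a predicate or function adds one. Only calls at depth 0 are expanded, and reaching depth 4 is a failure.

Assignments update the store or the relevant field chunk, allocation adds chunks with a fresh receiver, and assertions are checked. A method call consumes the precondition and produces the postcondition with fresh results. A loop consumes its invariant, gives the modified variables fresh values, produces the invariant and assumes the negated guard. Each method or loop body is verified from an empty heap by producing its precondition, or its invariant and guard, executing, and consuming its postcondition or invariant.

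Each function has a natural number as its *level* and an arithmetic *measure*. It is verified by producing its precondition in an empty heap, evaluating its body and checking its postcondition. Every call met during this process must have a lower level, or the same level and a provably smaller nonnegative measure.

An annotation is *accepted* if:

- all of these verifications succeed, as does that of the entry statement from an empty heap;
- every predicate body, contract and invariant can be produced in an empty heap; and
- there are no ghost methods, and every ghost loop counts a variable down to zero.

Snapshots come from Smans et al. [18] and Silicon [16]. They are our main departure from the rules of [22], where each unfolding draws unrelated fresh values, so that two evaluations of one unfolding expression are not known to agree.

### 2.5 Preserving a Predicate

Theorem 3 uses one further feature. A method or loop may declare `preserves p(x̄)`, where x̄ are variables it does not modify. The instance p(x̄) becomes the first conjunct of its precondition and postcondition, or of its invariant.

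At run time, this chunk must be the same at the return or loop head as it was on entry, and replacements must keep it. The verifier checks this equality at the end of the body and assumes it after the call or loop. Annotations contain no such clause unless we say so.

## 3 Soundness

**Theorem 1 (Soundness).** *Every accepted annotation, with or without `preserves`, is valid. In particular, its program is safe.*

The proof is in Appendix A. It interprets g(t̄, s) using the snapshot alone, so that heap updates cannot falsify the path condition.

## 4 Completeness

**Theorem 2 (Completeness without recursion).** *From a program Π with an acyclic call graph, one can compute an annotation that is accepted if and only if Π is safe. It declares one predicate and uses no ghost fields or ghost objects.*

**Theorem 3 (Completeness with `preserves`).** *From any program Π, one can compute an annotation with ghost fields, ghost objects and `preserves` clauses that is accepted if and only if Π is safe.*

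**Corollary 4 (Completing gradual specifications).** *Suppose that Π is safe and that each of its contracts and invariants is an imprecise formula `? * φ` over its own variables and fields. Suppose that each φ holds whenever execution reaches it. Then each specification given by Theorem 3, or by Theorem 2 if Π has no recursion, implies the φ at its position.*

The proofs are in Appendix B. Here we describe the specifications they use.

### 4.1 Owning an Arbitrary Heap

An integer cannot hold a reference, but it can describe how to find one. We label objects by positive integers and `null` by 0. The *slot* (i, 0) stands for object i itself. For 1 ≤ k ≤ F, the slot (i, k) stands for the contents of its field f_k. A *plan* is one of:

- ε, the empty plan;
- cell(i, v̄), which describes object i with integer fields v̄;
- seq(c₁, j, c₂), where c₁ and c₂ are nonempty plans with disjoint labels and j is a slot of c₁.

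The last form says to follow c₁, and then to follow c₂ from the reference in slot j. We write root(c) for the leftmost label of c and slots(c) for the slots of its labels. Plans and lists are coded by natural numbers larger than the codes of their components. Other integers denote the empty plan or list.

```
predicate S(x, c) =
  if c is cell(i, v̄) then
    (acc(x.f) for every field f) * (the integer fields of x equal v̄)
  else if c is seq(c1, j, c2) then S(x, c1) * S(get(x, c1, j), c2)
  else true

function get(x, c, j) requires S(x, c)              // level 1, measure c
{ j == (root(c), 0) ? x :
  unfolding S(x, c) in
    c is seq(c1, j0, c2)
      ? (j ∈ slots(c1) ? get(x, c1, j) : get(get(x, c1, j0), c2, j))
      : (c is cell(i, v̄) and j is (i, k) with 1 ≤ k ≤ F ? x.f_k : null) }

function match(X, E) requires Own(X)                // level 2, measure E
{ empty(E) || (val_X(j) == val_X(j') && match(X, tail(E))) }
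                                                    // (j, j') = head(E)
```

*Figure 2. The predicate and its two functions. Tests on codes are arithmetic, and omitted postconditions are true.*

In Figure 2, the second half of a `seq` starts at a reference computed from arbitrarily deep inside the first half. This uses a pure function and an unfolding expression together.

### 4.2 Describing Aliasing

A *view* X = (x̄, r̄, c̄) consists of a fixed number of reference values x̄ and a fixed number of *registers* (r_a, c_a), each a reference and a plan. The formula Own(X) is the separating conjunction, over all registers, of

```
if c_a is ε then true else S(r_a, c_a).
```

We add a slot for each position of x̄ and a slot ⊥. The macro val_X(j) is a case distinction that yields:

- the corresponding member of x̄, if j is a position;
- get(r_a, c_a, j), for the first a with j ∈ slots(c_a);
- `null` otherwise, and in particular for ⊥.

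A *labelling* M is a finite map from slots to labels. Let pairs(M) list all (j, j′) with M(j) = M(j′), and define

Agree(X, M) := match(X, pairs(M)).

This says that equally labelled slots hold equal references.

For example, let objects 1 and 2 point to each other through f₁, with x at object 1. For c = seq(cell(1), (1, 1), cell(2)), the instance S(x, c) owns both objects. The slots (2, 1) and (1, 0) both have label 1, so Agree records the back edge.

Before the program touches an object, ghost code folds and unfolds S until that object is alone in a register. We show that a bounded number of registers suffices for this, and that the verifier can re-establish Agree after each step.

## 5 Incompleteness

Consider any program containing the walk of Figure 1(a). When the walk is entered, its *graph* consists of the objects reachable from x through `next` and `skip`. It has an undirected edge for each non-null `next` or `skip` field of these objects.

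**Theorem 5 (Both constructs are necessary).** *Suppose that such a program has a valid annotation with no pure functions, or a valid annotation with no unfolding expressions. Then the graphs of its walk have bounded treewidth. In particular, Figure 1(a) has no valid annotation of either kind.*

**Theorem 6 (Recursion needs more).** *Figure 1(b) has no valid annotation without `preserves`.*

The proofs are in Appendix C. Both rename the references behind an interface of bounded size. In Theorem 5, the interface lies between a predicate instance and its surroundings. In Theorem 6, it lies between a method and its callers. By Theorems 2 and 3, each program becomes verifiable when the missing feature is supplied.

## 6 Related Work

The closest work is that of Torek et al. [22] and Zimmerman et al. [24], which addresses soundness only. Summers and Drossopoulou [19] relate isorecursive and equirecursive semantics. Jost and Summers [13] use functions to recover values held inside predicates, as `get` does. Tamil Kumaran et al. [20] mechanize the soundness of symbolic execution with logical functions and lemmas, also by induction on measures.

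Relative completeness is due to Cook [7], and recording an execution in a ghost variable is a standard device. Tatsuta et al. [21] and Al Ameen [1] prove completeness of separation logic, the latter with recursive procedures. Their assertions have quantifiers and magic wands, and their addresses are integers, so a number can encode a heap. Complete logics for objects with opaque references [2, 5] use quantified assertions, and [5] also uses sequences of objects. Hostert et al. [9] prove completeness for logics based on Iris, which is higher-order. To our knowledge, Theorems 2 and 3 are the first relative completeness results for a quantifier-free ownership verifier with opaque references and no collections.

Murali et al. [15] and Elad et al. [8] study completeness for given verification conditions or entailments, under a semantics that admits arbitrary fixpoints. We keep the standard semantics and ask whether suitable annotations exist.

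Iosif et al. [11] bound the treewidth of the models of a class of inductive definitions, and we borrow their use of the derivation tree as a tree decomposition. Theorem 5 concerns what a program's proof can establish. It allows dangling pointers, ghost state and either one of the two constructs. Theorem 6 is in the spirit of Clarke's incompleteness theorems [6], but rests on renaming rather than undecidability.

## 7 Future Work

Our impossibility results concern the core language. Full Viper has collections, quantifiers and fractional permissions, to which they do not apply. It would be useful to know which of these features can replace `preserves`, and at what cost in run-time checking.

Our completeness theorems choose every contract. They do not address programs in which a developer has already fixed some precise contracts. We also leave open a converse to Theorem 5, which would characterize the programs verifiable without pure functions.

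## 8 Conclusion

In a core IDF language with opaque references, snapshots and ghost variables, unfolding expressions and pure functions together give relative completeness for programs without recursion. Neither does so alone. Recursive methods additionally need a way to preserve the identities of unboundedly many objects across a call, and ghost objects with a `preserves` clause suffice.

# Appendices

## A Soundness

**Lemma 1 (Stability under renaming).** *Let φ be a predicate body, method precondition, method postcondition or invariant of a well-framed annotation, and let s = snap_H(φ, ρ). Let π permute the references and fix `null`. If H′ agrees with every field chunk occurring in πs, then snap_{H′}(φ, πρ) = πs.*

*Proof.* By induction on the derivation of s. Each expression evaluated is framed, so it reads only locations in s. Since references are opaque, its evaluation in H′ under πρ takes the same branches and yields the π-image of its value. Finally, π preserves disjointness. ∎

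We interpret g(v̄, s) as the value of the body of g in any heap where the precondition has snapshot s and s frames the body. All such heaps agree on the locations read, so the value is unique. If there is no such heap, we use a default value.

A call g(v̄) is *correct* if, in every heap where its precondition holds, the precondition's snapshot frames the body and the result satisfies the postcondition.

A valuation V *models* a symbolic state in a heap H, with permissions α and environment ρ, if:

- the path condition is true and the store denotes ρ;
- each field chunk agrees with H;
- each predicate chunk carries the snapshot of its body in H; and
- the locations of the chunks are pairwise disjoint and lie in α.

**Lemma 2 (Soundness of the operations).** *Suppose that an operation succeeds from a state modelled by V. Suppose that each function call it meets is correct under every extension of V satisfying the path condition there. Then some extension of V models the final state of some branch, and the following hold.*

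1. *For evaluation, the initial chunks frame the expression, and the result denotes its value.*
2. *For consume, the formula holds, and the returned list denotes its snapshot.*
3. *For produce, the returned list denotes the snapshot. Here we also assume that the formula holds, with a footprint in α disjoint from the initial chunks.*

*Proof.* By induction on the finite symbolic computation. We always follow the branch selected by the concrete values. The assumptions about receivers are true in every model.

**Case 1. Field reads and operators.** A lookup finds a chunk for the concrete location, and that chunk agrees with H. Variables, literals, operators and conditionals follow by induction.

**Case 2. Consume.** Checked expressions are true by induction. Each removed chunk is the one required by the definition of snap, and different chunks have disjoint locations.

**Case 3. Produce.** Map each fresh symbol to the corresponding component of the concrete snapshot. Assumed expressions are true because the formula holds.

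**Case 4. Unfolding.** The removed chunk carries the snapshot s of its body, so Case 3 applies and s = s′ is true. The new heap denotes the old one with this chunk replaced by the members of s. Apply the induction hypothesis to the inner expression.

**Case 5. Function calls.** By Case 2, s denotes the snapshot of the precondition. By correctness, s frames the body, so the call is framed and g(t̄, s) denotes its value. If the call is expanded, the body equation is true by induction. The postcondition is true by induction and correctness. ∎

*Proof of Theorem 1.* First, all calls are correct, by well-founded induction on level and measure. Given concrete arguments and a heap in which the precondition holds, apply Lemma 2 to the verification of the function. Each call met is checked to be smaller, and is therefore correct. Hence the body is framed and the postcondition is true.

Next, apply Lemma 2 to the production of each specification in an empty heap. Each expression is framed by the chunks produced before it, so the annotation is well-framed.

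Finally, we maintain an invariant along every run. The current frame models a state that the verifier reaches at the current statement. Each suspended frame models the chunks and path condition left after its precondition or invariant was consumed. The truth of a path condition does not depend on the heap.

**Case 1. Assignments, tests and assertions.** These follow from Lemma 2(1).

**Case 2. Field writes and allocation.** A write has a chunk, so its location is owned. Allocation affects only unowned locations. All other chunks remain accurate by Lemma 1, with π the identity.

**Case 3. Fold and unfold.** These follow from Lemma 2(2) and Lemma 2(3).

**Case 4. Entering a call or loop.** Consuming shows that the formula holds and that its footprint is disjoint from the remaining chunks. Producing then models the new frame. At a loop head, we apply Lemma 2(3) to the heap after any replacement.

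**Case 5. Finishing a body.** Consuming shows that the postcondition or invariant holds. A replacement keeps it true and, by Lemma 1, keeps the suspended chunks accurate. Lemma 2(3) therefore models the next iteration or the continuation. Fresh results and modified variables take their concrete values. A `preserves` equality is checked by the body and respected by replacements, so assuming it is sound.

Thus no run fails. Ghost code terminates because its expressions are framed and its loops count down. ∎

## B Completeness

We prove Theorem 2 first, and describe the changes for recursion in B.4.

Working down the call graph, give each method enough ghost reference parameters to receive all reference variables of any caller, including the caller's own such parameters. Each call passes these variables, padded with `null`. We count the new parameters as program variables.

Let n bound the number of reference variables in a method or the entry statement. Views have n + F positions and K = (n + 1)(F + 3) registers. Unused positions hold `null`.

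### B.1 Layouts

An *abstract state* is a program state in which objects are replaced by their labels, assigned in order of allocation. A *layout* is a tuple of K plans with disjoint labels. There are three *moves*:

- **Split** replaces seq(c₁, j, c₂) by c₁ and puts c₂ in an empty register.
- **Join** is the inverse of split. It is allowed when j is a field slot that points to root(c₂) in the abstract state.
- **Drop** empties a register.

Let T be a rooted tree of objects whose edges are pointers. To form plan(T), start with the cell of its root, recording the current integer fields. Then join the plans of its child subtrees in field order.

A layout is *tidy* if it consists of the plans of at most n(F + 1) + 1 such trees, covering all objects reachable from the current variables. It is *ready* if, in addition, there are at most n(F + 1) trees and every object named by a variable is a tree by itself.

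**Lemma 3 (Rearrangement).** *From an abstract state and a tidy layout, one can compute primitive recursively a sequence of moves that ends in a ready layout.*

*Proof.* We first show how to *cut* a subtree off a tree T with F + 2 spare registers, in the manner of a zipper [10]. Let i₀, …, i_d be the path from the root of T to the root of the subtree.

For e = 0, …, d − 1, do the following.

1. Split the plan rooted at i_e into its cell and its child plans.
2. Join the cell to an accumulator. For e = 0, the cell becomes the accumulator.
3. Join to the accumulator every child plan except the one rooted at i_{e+1}.

The desired subtree now has its own register. For e = d − 1, …, 0, undo the joins of stage e by splits. Then join to the cell of i_e, in field order, its off-path children and, if e < d − 1, the plan just rebuilt at i_{e+1}. This ends with the plan of T without the subtree.

At any moment we hold at most an accumulator, a cell, F children and the subtree. All splits and joins follow pointers, so they are reversible. Reversing a cut therefore *links* a tree below any field of another tree that points to its root.

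Now cut at every object named by a variable, unless it is already a root. Call the trees rooted at these objects *kept* and the others *stale*. While a kept object points to an object i in a stale tree, cut at i if it is not a root, and link its subtree below that pointer.

Each round enlarges the kept trees without increasing the number of trees. At most n(F + 1) + 1 + n + F + 2 ≤ K registers are therefore used. When the rounds end, the kept trees are closed under pointers, so they cover all reachable objects. Drop the stale trees, and split each kept tree into its root cell and its children. The whole procedure takes polynomially many steps. ∎

Executing a statement from a ready layout gives a tidy one, once a written cell is updated or a new cell is placed in an empty register. A write changes no tree edge, and only allocation makes an additional object reachable.

The same holds at calls and returns. A callee reaches only objects that its caller reaches. At a return, all the caller's references are among the callee's parameters and result.

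### B.2 Lemma Functions

An expression is *known* at a point if the path condition on every branch entails its value, even when its calls are not expanded. We write `use e₁, …, e_k` for `e₁ == e₁ && … && e_k == e_k`. At depth 0, this expands the calls in the listed expressions.

Evaluating an expression twice, over provably equal arguments and chunks, gives provably equal results. For calls this is congruence. For unfolding expressions, both produced lists equal the stored snapshot, and constructors are injective. For the same reason, unfolding after folding recovers the original chunks.

The declarations of Figure 2 are accepted. Their lookups find the chunks supplied by the precondition, an earlier conjunct or the enclosing unfolding. Their recursive calls use smaller codes. No lookup in these or the following declarations depends on an expansion, so their lookups also succeed when they are expanded at a call.

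Evaluation reaches depth at most 3. The longest chain enters a function, then the body of S, then the precondition of `get`.

**Lemma 4 (Membership).** *The following function is accepted.*

```
function mem(X, E, j, j') requires Own(X)            // level 3, measure E
  ensures match(X, E) && (j, j') ∈ E ==> val_X(j) == val_X(j')
{ empty(E) || mem(X, tail(E), j, j') }
```

*Proof.* Checking the postcondition expands match(X, E). If (j, j′) is the head of E, this gives the equality. Otherwise it gives match(X, tail(E)), and the postcondition of the recursive call applies. ∎

For the next lemma, fix a point where the heap contains Own(Y). Fix a known expression Γ that can be evaluated in Own(Y). Let X and X′ be views whose chunks, assuming Γ, can be looked up in Own(Y), possibly after unfolding one register. In that case, we wrap all expressions about the view in that unfolding. Let the labellings M and M′ and a slot map θ be given arithmetically, and let z be a variable or `null`.

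**Lemma 5 (Transfer).** *Suppose that Γ and the facts obtained from `use val_X′(j), val_X(θj)` entail that each j ∈ dom M′ satisfies one of the following:*

- *(a) M(θj) = M′(j) and val_X′(j) = val_X(θj);*
- *(b) M′(j) is not in the range of M, and val_X′(j) = z.*

*If Agree(X, M) is known, then one call to an accepted function makes Agree(X′, M′) known.*

*Proof.* Let ȳ be the variables in scope, and write (j, j′) for head(E). Declare

```
function move(ȳ, E) requires Own(Y)                  // level 4, measure E
  ensures Γ && E ⊆ pairs(M') && Agree(X, M) ==> match(X', E)
{ Γ && !empty(E) ==>
    use val_X'(j), val_X'(j'), val_X(θj), val_X(θj'),
        mem(X, pairs(M), θj, θj'), move(ȳ, tail(E)) }
```

Assume the premises of the postcondition and expand match(X′, E). The empty case is immediate. Otherwise, the recursive call supplies match(X′, tail(E)), and we have M′(j) = M′(j′).

If this label is in the range of M, both slots satisfy (a). Then (θj, θj′) ∈ pairs(M), and Lemma 4 gives the required equality. If it is not, both slots satisfy (b) and both values equal z.

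The function is therefore accepted. Call it with E = pairs(M′). ∎

### B.3 The Annotation

Consider a machine that runs Π on abstract states and also carries a layout. On reaching a primitive statement, call or return, it computes the moves of Lemma 3 and performs them one at a time. It stops if Π fails.

A ghost integer w codes the run of this machine so far, including its inputs. The following are primitive recursive in w:

- the run step(w) that is one step longer, given the input value if one is read;
- the number todo(w) of pending moves;
- the current layout c̄(w);
- the labelling M(w).

The labelling sends ⊥ to 0 and each reference variable to its label. For each i in the layout, it sends (i, 0) to i and (i, k) to the label stored in field f_k of i.

Let at_ℓ(w₀, w, q̄) say that w is a run extending w₀ and ending at program point ℓ. It must end in the activation entered at the end of w₀, with arithmetic variables q̄. This relation is primitive recursive. With ghost variables r̄ and the current reference variables x̄, put X = (x̄, r̄, c̄(w)) and

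Inv_ℓ := at_ℓ(w₀, w, q̄) * Own(X) * Agree(X, M(w)).

Each loop has invariant Inv_ℓ. Each method receives w₀ and the register roots as ghost parameters, and copies them into ghost results w and r̄. Its precondition is Inv at its entry, with initial values substituted for its locals and results. Its postcondition is Inv at its exit, with the locals removed from `at`, the view and the labelling.

These formulas can be produced in an empty heap, since Own(X) is the precondition of `match`.

Before each primitive statement, call and return, we insert

```
left = todo(w);
while (left > 0) invariant Inv_ℓ * left == todo(w) {
  (ghost code for the next move); w = step(w); left = left - 1
}
```

After this loop, the layout is provably ready. We also update w at every statement and branch of Π.

*Proof of Theorem 2.* If the annotation is accepted, Π is safe by Theorem 1. Conversely, assume that Π is safe. We give ghost code for each machine step and show that it re-establishes Inv.

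Every true arithmetic statement about the machine is available from the oracle. In particular, at_ℓ entails that the next assertion is true and that the next dereferenced variable has a nonzero label.

Ghost code distinguishes the finitely many kinds of move and register indices by conditionals. These are repeated before and after a real statement, which stays outside them. Overwritten variables are first saved in ghost copies, which the old view then uses.

In each application of Lemma 5, Γ consists of the `at` facts, the ghost branch conditions and the equations mentioned below. The map θ is the identity except where stated.

**Case 1. Initial state.** All registers are empty and all reference variables are null. Agree holds for the empty labelling after one expansion. Transfer using (b) with z = `null`.

**Case 2. Split and join.** Let Y hold c = seq(c₁, j₀, c₂) in register a. Let U hold c₁ in register a and c₂ in register b. Let Γ include

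```
r_b == unfolding S(r_a, c) in get(r_a, c1, j0).
```

For j = (root(c), 0), both val_Y(j) and val_U(j) expand to r_a. For any other slot of c, get(r_a, c, j) expands to get(r_a, c₁, j) or get(r_b, c₂, j). The remaining slots are unaffected. Hence (a) holds in both directions.

To split, assign r_b by this equation, transfer from Y to U, and unfold.

To join, note that j₀ and (root(c₂), 0) have the same label. Lemma 4 and one expansion give get(r_a, c₁, j₀) = r_b. Folding S(r_a, c) therefore succeeds and makes Γ known. Transfer from U to Y.

**Case 3. Drop.** Transfer to the view with that register empty. The unused chunk is leaked.

**Case 4. Arithmetic statements and tests.** The view and labelling are unchanged. The oracle proves the new `at` fact and any assertion.

**Case 5. `x = y` and `x = null`.** Transfer with θ(x) = y or θ(x) = ⊥.

In the next two cases, a variable y with label i ≠ 0 has its cell alone in some register a. Lemma 4 and one expansion give y = r_a. For a variable with label 0, Lemma 4 gives y = `null`.

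**Case 6. `q = (x == y)`.** If the labels are equal, Lemma 4 gives x = y. Otherwise, evaluate `true` under nested unfoldings of the one or two cells involved. The assumptions about receivers then give x ≠ y. In both cases q agrees with the machine.

**Case 7. `x = y.f` and `y.f = x`.** For each k ≤ F, assign

```
z_k = unfolding S(r_a, c_a) in y.f_k.
```

Transfer to a view X° in which register a is empty and the z_k occupy the spare positions. Give z_k the label of (i, k), and put θ(z_k) = (i, k).

Now unfold the cell, execute the statement, and fold the cell with its updated integer fields. An integer read returns the value recorded in the plan. The chunks of X° are untouched, so its Agree fact is still known.

Transfer from X° to the new view with θ(i, 0) = y and θ(i, k) = z_k, with two exceptions:

- for `y.f_k = x`, put θ(i, k) = x;
- for `x = y.f_k`, put θ(x) = z_k.

Here Γ states, under an unfolding of the new cell, that each field has the corresponding value. It also states that r_a equals the saved y, and records the value read. Expanding `get` gives (a).

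**Case 8. `x = alloc()`.** Fold a cell with a new label i into an empty register whose root is x. Let Γ state that its reference fields are null, and put θ(i, k) = ⊥ for k ≥ 1. The slots x and (i, 0) satisfy (b) with z = x.

**Case 9. Calls and returns.** The caller transfers to the callee's entry view, sending parameters to arguments and the other variables to ⊥. This establishes the precondition. At its exit, the callee transfers to the view without its locals.

After producing the postcondition, the caller transfers to its own view. It sends a reference-valued target to the result, and every other reference variable to the ghost parameter that carried it. Parameters are immutable, so (a) holds. The `at` facts from before and after the call entail the caller's new `at` fact. ∎

### B.4 Recursion

*Proof of Theorem 3.* We can no longer pass all suspended variables as parameters. Instead we add ghost fields and store these variables twice: once to keep their objects reachable, and once to remember their identities.

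For the first copy, each method has one ghost reference parameter `sp`. Before a call, the caller allocates a ghost object, stores its reference variables in it, including `sp`, and passes it as the callee's `sp`. We treat these variables and statements as part of Π. The object is never modified again, so the caller's references remain reachable from the callee's variables. The argument of B.1 therefore still applies.

For the second copy, we add a register 0 that takes no part in Lemma 3. No program variable reaches its objects. The entry statement initializes it with a dummy cell, as in Case 8. Every method receives r₀ and c₀ as parameters, and `at` records c₀. Every method and loop declares `preserves S(r₀, c₀)`, which supplies this register's conjunct of Own.

Immediately before a call, after the rearranging loop, ghost code does the following.

1. It allocates an object u with a new label i, and stores r₀ and all the caller's reference variables in its ghost fields.
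2. It folds u into a spare register and transfers as in Case 8. Now θ sends each filled field to the variable stored there, or to (root(c₀), 0).
3. It joins the old register 0 below u, and uses the result as the callee's register 0, with root u and plan c₀′. This is Case 2 with the result placed in the other register.
4. For each variable x stored in a field f_k, it obtains x = get(u, c₀′, (i, k)) from Lemma 4.

The machine's call step performs the same changes. The callee returns S(u, c₀′) with the same snapshot, so the equations of step 4 are still known after the call. They serve as Γ for the transfer back to the caller's view, with θ(x) = (i, k) for each variable other than the target.

Finally, split register 0 and drop the cell of u, as the machine's return step also does. By injectivity, the remaining chunk equals the one held before step 1. No other code changes register 0, so every `preserves` check succeeds. All other cases are unchanged. ∎

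*Proof of Corollary 4.* Suppose that S(r, c) holds. By induction on c:

- the references o_i = get(r, c, (i, 0)), for the labels i of c, are distinct and non-null;
- the footprint consists of all their fields;
- their integer fields are as recorded, and get(r, c, (i, k)) = H(o_i, f_k).

Objects in different registers are distinct by separation.

Now suppose that one of our specifications holds. Its layout covers the labels reachable from its variables. By Agree, the map i ↦ o_i is an isomorphism between the reachable parts of the abstract and concrete states, and all these objects are owned. By `at`, the abstract state, with ghost state erased, is reached by Π at this position, so φ holds in it. The formula φ reads only the reachable part and is invariant under renaming. It therefore holds in the concrete state, within the owned locations. ∎

## C Incompleteness

A reference is *fresh* if it occurs in no environment, in no snapshot under discussion, and neither as the receiver nor as the contents of an owned location.

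**Lemma 6 (The walk owns its graph).** *In a valid annotation, consider the head of the walk, after any replacement. The loop frame owns the `next` and `skip` fields of every object reachable from x through those fields.*

*Proof.* Otherwise, take a shortest path from x to an object with an unowned field of this kind. Choose inputs that follow the path and then read that field. Make no further replacements, and let allocations avoid the path.

Ghost code terminates and changes neither x nor the pointers on the path. It cannot acquire the missing location, because permissions are created only by allocation. The run therefore fails, contradicting validity. ∎

*Proof of Theorem 5.* Reach the walk without replacements. Let G be its graph, H the heap, and α the footprint of the invariant.

View the invariant's snapshot as a tree, with a root for the invariant and a node for each predicate chunk. A node *holds* the field chunks in its own list. Let B bound the lengths of these lists and the arities of predicates. It depends only on the annotation.

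**Step 1. Reads are local.** There is a constant D such that the expressions of a node read only locations held at most D levels below it. Without functions, take D to be the greatest nesting of unfolding expressions. Without unfolding expressions, take D = 0, since a function body is then framed by a sublist of its caller's chunks and cannot open any of them. Both claims follow by induction on framing.

**Step 2. Renaming a subtree.** Fix a non-root node J, and let A be the set of locations in its subtree. Let Z contain:

- `null` and the references in the current environment;
- the reference arguments of J;
- the references in field chunks held at most D levels below J.

The size of Z is bounded by a constant C that depends only on the annotation.

Let π swap every reference that occurs in the subtree, but not in Z, with its own fresh reference. Obtain H′ by overwriting H with the field chunks of πJ. The locations πA lie in A or have fresh receivers, so they avoid α ∖ A and the other frames.

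By Lemma 1, the instance at J holds in H′, with the same arguments and the renamed snapshot. By Step 1, nodes outside the subtree read a location in A only if π fixes both its receiver and its contents. They therefore evaluate as before. Hence H′ is a permitted replacement, with footprint α′ = (α ∖ A) ∪ πA.

**Step 3. The subtree has a small boundary.** Let κ send each of the fresh references back to its original and fix all other values. The map (o, f) ↦ (κo, f) is a bijection from α′ to α, and κ(H′(o, f)) = H(κo, f) on α′.

Apply Lemma 6 to H and to H′. Following paths from x shows that κ maps the objects reachable in H′ onto the vertices of G. It is injective on these objects, because each has its `next` location in α′. Write ô for the unique reachable preimage of a vertex o.

Consider an edge of G, stored at (o₁, f) and pointing to o₂. The location (ô₁, f) is the preimage of (o₁, f), and it contains ô₂. There are two possibilities.

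- If (o₁, f) ∈ A, then ô₁ = πo₁ and ô₂ = πo₂.
- If (o₁, f) ∉ A, then ô₁ = o₁ and ô₂ = o₂.

Let ∂J be the set of vertices incident with edges of both kinds. Each such vertex occurs in the subtree and is fixed by π, so it lies in Z. Thus |∂J| ≤ C.

**Step 4. A tree decomposition.** Give each node J a bag containing the endpoints of the edges it holds, the set ∂J, and the sets ∂J′ of its children. For the root, take ∂J to be empty.

By Lemma 6, every edge is held by some node. The bags containing a vertex form exactly the smallest subtree connecting the nodes that hold its edges. Each bag has at most 2B + (B + 1)C vertices. Since G is connected, this is a tree decomposition unless G has no edges, in which case the bound is trivial.

**Step 5. Figure 1(a).** Run the first loop m² − 1 times, taking the conditional from the m-th iteration onward. Number the objects in order of allocation. Object i then points to i + 1 and to i + m whenever these exist. The graph contains the m × m grid, which has treewidth m for m ≥ 2 [4]. Its treewidth is therefore unbounded. ∎

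*Proof of Theorem 6.* Suppose that Figure 1(b) has a valid annotation. Let C be the number of parameters and results of `visit`, including ghost ones. Build a list with more than C objects, and run without replacements until the innermost call returns. Choose an object o of the list that is not the value of a parameter or result of this call.

This call has written (o, `val`). The frames below it were suspended throughout, so none of them owns that location.

Let s be the snapshot of the postcondition, and let π swap o with a fresh reference. Overwrite the heap with the field chunks of πs. Since π fixes all parameters and results, Lemma 1 shows that the postcondition still holds. The locations of the other frames are untouched, so this is a permitted replacement. After it, no frame owns (o, `val`).

Continue without replacements, and let allocations avoid o. Ghost code terminates, so unless the run fails earlier, control returns to the activation whose parameter x is o. Its statement `x.val = 1` then fails. This contradicts validity. ∎
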